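# Uniform Edge Sampling Preserves Cluster Structure from the Percolation Threshold On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform edge sampling is the cheapest way to shrink a graph before clustering it. Existing guarantees for general graphs pay a factor $\log n$, a power of the inverse spectral gap, or both. We show that the governing quantity is the percolation threshold. Take any weighted graph with $k$ well-separated clusters, and suppose that $N$ random edges put each vertex in a giant component with probability bounded below. Then $(1+\varepsilon)N$ random edges suffice to classify almost all of the giant mass. The error matches that of an observer who is told the cluster of every vertex in a giant component and guesses the rest. For every cluster shape, this sample size is optimal within a factor $k$. When components of intermediate size carry negligible mass, both the threshold and the error are asymptotically exact. The result follows from a sampling theorem valid for every graph: on the giant components, each cut of the sample is close to a cut of the original graph of at most proportional weight. No constant in this theorem depends on the number of vertices, the degrees or the spectrum.

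## 1 Introduction

Graph clustering looks for a few large groups of vertices with little weight between them. On massive graphs one would like to discard most edges first. Sampling by effective resistance does this safely [20], but it has to process the whole graph. He, Drineas and Khanna [12] asked when uniform sampling is enough. For graphs with a large structure ratio $\Upsilon(k)=\lambda_{k+1}/\rho_G(k)$, they give a guarantee with $O(\kappa^2 n\log n/\varepsilon^2)$ edges, where $\kappa=\lambda_n/\lambda_{k+1}$. This is a sufficient condition, and it leaves the following question open:

*For a given well-clustered graph, at what sample size do the clusters become recoverable?*

There is an obvious obstruction. If the sample has only tiny components, nothing ties together the pieces of a cluster. One might expect the true threshold to be much higher. A giant component just above its birth is thin and full of bottlenecks, and these could be mistaken for cluster boundaries. We prove that this does not happen.

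**Theorem 1.1** (Informal restatement of Theorem 4.1 and Corollary 4.2). *Let $G$ be a weighted graph with $k$ large clusters and large $\Upsilon(k)$. Suppose that $N$ random edges put every vertex in a giant component with probability bounded below, and let $\bar\theta$ be the expected mass of the giant components. Then from $(1+\varepsilon)N$ random edges one can label the vertices with expected error at most*
$$\Big(1-\frac1k\Big)(1-\bar\theta)+\delta .$$

For the graphs of [12] with large clusters, this gives $O(\kappa n)$ edges. For geometric clusters it gives $O(n)$ edges, even when $\kappa$ is polynomial in $n$. The required separation is a constant depending on $k$ and on the accuracy and percolation parameters. We do not make this constant explicit. The algorithm runs in polynomial time when the separation is larger by a factor $O(\sqrt{\log n})$.

**Technical Contributions.** At these densities the sampled Laplacian can have a kernel of dimension $\Omega(n)$, so we work with cuts in place of eigenvectors.

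- *A sampling theorem at the percolation threshold.* Theorem 4.4 controls all cuts of the sample simultaneously, in every weighted graph, with oversampling factor $1+\varepsilon$.
- *A clustering algorithm.* It uses only the sample, the vertex masses, $k$ and the constant parameters of the theorem.
- *Matching lower bounds.* These apply to all algorithms, even ones that know the graph up to isomorphism.

## 2 Related Work

**Clusterable Graphs.** Peng, Sun and Zanetti [18] introduced the structure ratio. Sun and Zanetti [21] preserve clusters with $O(n\log n/\lambda_{k+1})$ edges, for the normalized Laplacian, using degree-dependent probabilities. Methods for sparse random graphs [10] avoid the logarithm at a cost polynomial in the inverse gap. Information–percolation inequalities [1, 19] show that percolation is necessary in related reconstruction problems. Our main theorem is a converse of this principle for edge sampling.

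**Cut Sparsification.** Karger [13] showed that sampling at rate $O(\log n/(\varepsilon^2c))$, where $c$ is the minimum cut, preserves all cuts. Such a sample is connected and has $\Omega(n\log n)$ edges. Below connectivity, Luczak and McDiarmid [17] showed that the giant component of a sampled complete graph has no sparse balanced cut. Bollobás, Janson and Riordan [4] proved related stability results for inhomogeneous random graphs. Theorem 4.4 gives such a statement for every host graph.

**Supercritical Percolation.** The closest technical work is the supercritical sharpness theorem of Diskin, Easo, Radhakrishnan, Sudakov and Tassion [7] for infinite transitive graphs; see also [8]. Hartarsky, Severo and Teixeira [11] bound disconnection probabilities in weighted graphs under a strong isoperimetric hypothesis. From [7] we take the idea of exploring from a point likely to reach two given sets (see also [9]) and sprinkling on the boundary of what was explored. Removing a small cut by thinning goes back to [2]; see [6] for recent uses.

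## 3 Background

Let $G=(V,E,w)$ be a finite graph with positive edge weights, and let $n=|V|$. The *mass* $\pi$ is a positive probability measure on $V$, for example uniform or proportional to degree. We write $w(\partial S)$ for the weight leaving $S$, and $|\partial_HS|$ for the number of edges of a multigraph $H$ leaving $S$.

**Uniform Sampling.** The sample at rate $t$ is the multigraph $H_t$ with an independent $\mathrm{Poisson}(tw_e)$ number of copies of each edge $e$. Equivalently, we draw a Poisson number of edges, with mean $N=t\,w(E)$, independently and proportionally to weight. For unweighted graphs this is uniform sampling with replacement. The samples are coupled to increase with $t$.

**Giant Components.** Fix $\gamma,\theta\in(0,1)$. Let $U_t$ be the union of the components of $H_t$ of mass at least $\gamma$, and put
$$\bar\theta(t)=\mathbb E\,\pi(U_t),\qquad R=\{v:\mathbb P(v\in U_t)\ge\theta\}.$$
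Let $w_R(\partial S)$ count only the cut edges with both ends in $R$. The reader may keep in mind the case $R=V$. Some such restriction is needed, since many long induced paths form a large cut that a sparse sample cannot use.

**Separation.** Let $C_1,\dots,C_k$ be a partition of $V$, and let $w_{\rm out}$ be the total weight between its parts. The cost of splitting a cluster is
$$\Phi_b=\min\{w_R(\partial S):\ \pi(C_i\cap S)\ge b\text{ and }\pi(C_i\setminus S)\ge b\text{ for some }i\}.$$
The *error* of a labelling is the mass of the mislabelled vertices, minimized over permutations of the labels.

**Structure Ratio.** Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathcal E(f)=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$ relative to $\|f\|^2=\sum_v\pi(v)f_v^2$. Put
$$\rho=\max_i \frac{w(\partial C_i)}{\pi(C_i)},\qquad \Upsilon=\frac{\lambda_{k+1}}{\rho}.$$
When $\pi$ is proportional to degree and the partition is optimal, $\Upsilon$ is the usual structure ratio.

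## 4 Results

### 4.1 Clustering at the Percolation Threshold

Given vertex weights $\nu$, the *sparsity* of a split $(S,P\setminus S)$ of a set $P$ is its number of crossing edges divided by $\min\{\nu(S),\nu(P\setminus S)\}$. We use a routine that approximates the sparsest split within a factor $\alpha$. Exhaustive search has $\alpha=1$, and polynomial time gives $\alpha=O(\sqrt{\log n})$ [3, 5].

Let $\beta=\theta\gamma/4$, and let $\gamma'\le\gamma$ be a small constant fixed in the proof.

**Algorithm 1.** The input is $H=H_{(1+\varepsilon)t}$.

1. Keep each edge of $H$ with probability $(1+\varepsilon)^{-1/2}$. Let $U$ be the union of the resulting components of mass at least $\gamma'$. Set $\nu(S)=\pi(S\cap U)$.
2. Start from the partition $\{V\}$, and call a part $P$ *heavy* if $\nu(P)\ge\beta$. While fewer than $k$ parts are heavy, run the routine on $H[P]$ for each heavy $P$ and perform the sparsest split found. Stop if no split has finite sparsity.
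3. Give label $i$ to the vertices of $U$ in the $i$-th heavy part. Give all other vertices independent uniform labels.

**Theorem 4.1** (Main result). *For all $k\ge2$ and $\varepsilon,\delta,\gamma,\theta\in(0,1)$ there are $b,K>0$ such that the following holds for every $G$, $\pi$ and $t$. Suppose that $\pi(C_i\cap R)\ge\gamma$ for all $i$, and*
$$t\,\Phi_b\ \ge\ K\alpha\,(1+t\,w_{\rm out}).$$
*Then Algorithm 1 has expected error at most $(1-\frac1k)(1-\bar\theta(t))+\delta$.*

The hypothesis asks that splitting a cluster cost a constant factor more than separating the clusters, and at least a constant number of sampled edges. A large structure ratio is one way to meet it.

**Corollary 4.2.** *The same conclusion holds if $R=V$, every cluster has mass at least $\gamma$, and $\min\{\Upsilon,\,t\lambda_{k+1}\}\ge K'\alpha$, where $K'$ depends on the same parameters.*

The next theorem shows that small components cannot be classified, even when there are no edges between the clusters.

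**Theorem 4.3** (Lower bounds). *Let $F$ be any weighted graph, and let $G$ consist of $k$ disjoint copies of $F$. Consider any algorithm that knows $F$ and observes $H_t$. For each bound below, some naming of the vertices forces at least that expected error.*

*(a) If each copy carries the mass $\pi_F/k$, where $\pi_F$ is a mass on $F$, the bound is*
$$\Big(1-\frac1k\Big)\big(1-\bar\theta_F(kt)\big)-k\sqrt\gamma,$$
*where $\bar\theta_F$ is computed in $(F,\pi_F)$.*

*(b) If $\pi$ is uniform, then for every $s\ge0$ the bound is*
$$\Big(1-\frac1k\Big)\chi_s(t)-\frac{C(k,s)}{\sqrt n},$$
*where $\chi_s(t)$ is the expected mass of the components of $H_t$ with at most $s$ edges.*

By (a), the sample size in Theorem 4.1 is optimal within a factor $(1+\varepsilon)k$ for every cluster shape. The gap between (b) and Theorem 4.1 comes from components that are neither bounded nor giant. When their mass vanishes, the two bounds meet at every continuity point of the limiting giant mass.

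### 4.2 Preserving All Cuts at Once

Theorem 4.1 rests on the following statement, which assumes nothing about $G$.

**Theorem 4.4** (Sampling theorem). *For all $\varepsilon,\delta,\gamma,\theta\in(0,1)$ there is $K_1$ such that the following holds for every $G$, $\pi$ and $t$. Let $H=H_{(1+\varepsilon)t}$. With probability at least $1-\delta$, for every $S\subseteq V$ there is $S'\subseteq V$ with*
$$\pi\big((S\triangle S')\cap U_t\big)\le\delta\qquad\text{and}\qquad t\,w_R(\partial S')\le K_1\big(1+|\partial_HS|\big).$$

Passing from $S$ to $S'$ is unavoidable. The isolated vertices of $H$ have no sampled boundary, but their boundary in $G$ can be huge.

*Proof idea:* There are too many cuts for a union bound. To handle cuts with $r$ sampled edges, we place $O(r)$ seeds and take a union bound only over partitions of their components. Thinning erases a given cut with probability $e^{-O(r)}$, so the seeded components on its two sides must usually be separated by a cut of $G$ with expected sample size $O(r)$. After the erasure the two sides are independent. This lets us combine the cuts from several thinnings into one set $S'$.

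### 4.3 Separating Two Fixed Sets

For disjoint sets $A,B$ and any $R\subseteq V$, let $\mathrm{fl}_R(A,B)$ be the maximum flow from $A$ to $B$ in $G[R\cup A\cup B]$, with capacities $w$. It can only increase when $A$ or $B$ grows.

**Lemma 4.5.** *For all $\varepsilon,\theta\in(0,1]$ there is $c>0$ with the following property. Suppose each vertex of $R$ is joined to $A\cup B$ in $H_1$ with probability at least $\theta$. Sample the edges touching $A\cup B$ at rate $\varepsilon$, and all others at rate $1+\varepsilon$. Then*
$$\mathbb P(A\not\leftrightarrow B)\le\exp\big(1-c\,\mathrm{fl}_R(A,B)\big).$$

This is the counterpart of the disconnection estimate in [7]. That proof uses balls of bounded size that percolate with probability close to one. Such balls need not exist here, so the appendix gives a full proof.

## 5 Examples

**Spectrally Well-Clustered Graphs.** Let $\kappa$ be the ratio of the largest to the $(k+1)$-st eigenvalue of the unnormalized Laplacian.

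**Corollary 5.1.** *Let $\pi$ be uniform, let every cluster have at least $4\gamma n$ vertices, and let $\delta\le1/2$. If $\min\{\Upsilon,n\}\ge K''(k,\gamma,\delta)\,\alpha$, then $O(\kappa n\log(1/\delta))$ uniform samples give expected error at most $2\delta$.*

**Geometric Clusters.** Suppose that inside each cluster, sets $S$ of at most half its size have boundary at least $h|S|^a$, where $0<a\le1$. By [11, Theorem 1.1 and Remark 1.3], at rate $O(1/(ah))$ any two vertices of a cluster are joined with probability at least $1/2$. Neighborhood graphs of degree $d$ on a square grid have $h=\Omega(d)$ and $a=1/2$. For well-separated clusters of this kind, Theorem 4.1 applies with $O(n)$ edges, although $\kappa$ has order $n/d$.

**An Exact Error Curve.** Consider $k$ copies of the $\ell\times\ell$ torus, joined by $o(\ell)$ arbitrary edges. Let $\vartheta(p)$ be the bond percolation probability of $\mathbb Z^2$. It is continuous, it is positive exactly when $p>1/2$, and it is the limiting density of the largest component [14, 15]. Here $\Phi_b=\Omega(\ell)$ above the threshold. By Theorems 4.1 and 4.3(b), the optimal worst-case error at rate $t$ tends to
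$$\Big(1-\frac1k\Big)\big(1-\vartheta(1-e^{-t})\big).$$

## 6 Conclusion and Future Work

For well-separated clusters, uniform sampling succeeds from the percolation threshold on. Two questions remain. The first is whether a constant structure ratio suffices in polynomial time, without the factor $\sqrt{\log n}$. The second is whether the constants can be made polynomial in the parameters. Our proof of Lemma 4.5 passes to a limit and gives no such bound.

## A Proofs

### A.1 Proof of Theorem 4.1

Set
$$b=\frac{\delta\beta}{8k},\qquad r=\frac{8(1+tw_{\rm out})}{\delta},\qquad r^*=\frac{\alpha r}{\beta}\Big(1+\log_2\frac1\beta\Big).$$
Step 1 of the algorithm produces $H_{t'}$ with $t'=\sqrt{1+\varepsilon}\,t$. Each of the following events fails with probability at most $\delta/4$.

**(i) $\nu(C_i)\ge2\beta$ for all $i$.** Let $f$ be the mass of the vertices of $C_i$ lying in components of mass less than $\gamma'$. Adding an edge lowers $f$ by an amount in $[0,2\gamma']$, and $\mathbb Ef(H_t)\le\pi(C_i)-4\beta$. Lemma B.2 with $\lambda=\frac12\log(1+\varepsilon)$ gives
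$$\mathbb P\big(\nu(C_i)<2\beta\big)\le e^{-\lambda\beta/\gamma'}.$$
Choose $\gamma'$ so that this is at most $\delta/(4k)$.

**(ii) $H$ has at most $r$ edges between clusters.** This is Markov's inequality.

**(iii) Every $S$ with $|\partial_HS|\le r^*$ satisfies**
$$\min\{\nu(C_i\cap S),\nu(C_i\setminus S)\}\le2b\quad\text{for all }i.\tag{1}$$
Apply Theorem 4.4 at rate $t'$, with oversampling $\sqrt{1+\varepsilon}$, threshold $\gamma'$ and accuracy $b$. These changes only enlarge $R$. For large $K$, the resulting set has $t\,w_R(\partial S')\le K_1(1+r^*)<t\Phi_b$. So for each $i$, one side of $S'$ contains mass less than $b$ of $C_i$. Since $\nu(S\triangle S')\le b$, this gives (1).

Assume all three events. We show by induction that every split has sparsity at most $\alpha r/\beta$.

Suppose this has held so far. Only heavy parts are split, so a vertex lies on the lighter side at most $1+\log_2(1/\beta)$ times. Hence at most $r^*$ edges have been cut, and (1) holds for every union of parts.

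Each cluster then has a *home*: a part $P$ with $\nu(C_i\setminus P)\le2b$. Otherwise, (1) gives $\nu(C_i\cap P)\le2b$ for every part. Some union of parts would then have $\nu(C_i\cap S)\in(2b,4b]$, contradicting (1) because $\nu(C_i)>6b$.

A home contains $\nu$-mass at least $2\beta-2b\ge\beta$ of its cluster. Any other part has $\nu$-mass at most $2kb<\beta$. So the heavy parts are exactly the homes. If there are fewer than $k$, two clusters $C_i,C_j$ share a home $P$. By (ii), splitting $P\cap C_i$ from $P$ has sparsity at most $r/\beta$. The next split therefore has sparsity at most $\alpha r/\beta$, which completes the induction.

After at most $n$ splits, the clusters have $k$ distinct homes. The mislabelled mass inside $U$ is at most $2kb\le\delta/4$. Outside $U$, each label is wrong with probability $1-1/k$. Since $\mathbb E\pi(U)\ge\bar\theta(t)$, the theorem follows. ∎

### A.2 Proof of Corollary 4.2

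For disjoint sets $S_j$,
$$\mathcal E\Big(\sum_j a_j\mathbf 1_{S_j}\Big)\le2\sum_j a_j^2\,w(\partial S_j).\tag{2}$$
Suppose $S$ splits $C_i$ into two pieces of mass at least $b$. Each piece has boundary at most $w(\partial S)+\rho$. Apply (2) and the min–max principle to these two pieces and the other $k-1$ clusters:
$$\lambda_{k+1}\le2\max\Big\{\rho,\ \frac{w(\partial S)+\rho}{b}\Big\}.$$
If $\Upsilon\ge4/b$, this gives $\Phi_b\ge b\lambda_{k+1}/4$. Also $w_{\rm out}\le\rho$, so $1+tw_{\rm out}\le2t\lambda_{k+1}/(K'\alpha)$. Theorem 4.1 applies once $K'$ is large. ∎

### A.3 Proof of Theorem 4.3

We name the vertices at random and condition on the algorithm's own randomness.

**(a)** Let $V=V(F)\times[k]$ and $C_i=\{(u,\phi_u(i)):u\in V(F)\}$, where the $\phi_u$ are independent uniform permutations. The total weight does not depend on $\phi$. So, given the sample, $\phi$ is uniform among the choices consistent with it.

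The sample projects to a sample of $F$ at rate $kt$. Permuting the cluster labels above any one component of the projection preserves consistency. Condition on the sample and on $\phi$ modulo these permutations. The permutations are then independent and uniform.

Let $X$ be the set of vertices above components of $\pi_F$-mass less than $\gamma$. Let $\hat C_j$ be the set receiving label $j$. Then $\pi(X\cap C_i\cap\hat C_j)$ has mean $\pi(X\cap\hat C_j)/k$ and variance at most $\gamma/k^2$. Summing the deviations over all $k^2$ pairs, the best matching of labels has expected correct mass at most $1-\pi(X)+\pi(X)/k+k\sqrt\gamma$. Taking expectations proves (a).

**(b)** Permute all names uniformly. There are $O_s(1)$ isomorphism types $\tau$ of components with at most $s$ edges. Let $X_{i\tau}$ count the vertices of $C_i$ in components of type $\tau$.

Adding an edge changes $X_{i\tau}$ by at most $2(s+1)$, and only if one of its ends has sampled degree at most $s$. Also $x\,\mathbb P(\mathrm{Poisson}(x)\le s)\le s+1$ for all $x$. The Poincaré inequality therefore gives $\operatorname{Var}X_{i\tau}\le4(s+1)^3n$. The means do not depend on $i$, so
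$$\mathbb E\sum_\tau\max_iX_{i\tau}\le \frac{n\chi_s(t)}k+O_{k,s}(\sqrt n).$$

Condition on the sample and on all $X_{i\tau}$. By symmetry, the components of each type are assigned to clusters uniformly subject to these counts, independently across types. Let $Y_{ij}$ count the vertices in these components with true label $i$ and output label $j$. Sampling without replacement gives $\operatorname{Var}Y_{ij}\le(s+1)n$. Along any matching of labels, the means of the $Y_{ij}$ sum to at most $\sum_\tau\max_iX_{i\tau}$.

So in expectation at most $n\chi_s(t)/k+O_{k,s}(\sqrt n)$ of these vertices are correct under the best matching. This proves (b). ∎

### A.4 Proof of Theorem 4.4

Rescale the weights so that $t=1$, and put $H'=H_{1+\varepsilon/2}$. Fix an integer $j\ge36/\delta^4$.

**Seeds.** Draw $j_0=\lceil\gamma^{-1}\log(2/(\gamma\theta))\rceil$ points from $\pi$. They miss some giant component of $H_1$ with probability at most $\gamma^{-1}e^{-\gamma j_0}\le\theta/2$. By averaging, some deterministic set $Y_0$ of at most $j_0$ vertices has the same property. Every $v\in R$ is then joined to $Y_0$ in $H_1$ with probability at least $\theta/2$.

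For an integer $r\ge1$, let $Y$ be an independent Poisson process on $V$ with intensity $J\pi$, where $J=j(r+1/\gamma)$. Let $W$ be the union of the components of $H_1$ meeting $Y_0\cup Y$. For a constant $K_2$, let $\mathcal B_r$ be the event that these components can be divided into sets $A,B$ with
$$\mathrm{fl}_R(A,B)\ge K_2r\qquad\text{and}\qquad A\not\leftrightarrow B\text{ in }H'.$$

Reveal $Y$, and reveal $H_1$ on the edges touching $W$. The rest of $H'$ has rate $\varepsilon/2$ on these edges and rate $1+\varepsilon/2$ elsewhere. Since $A\cup B\supseteq Y_0$, Lemma 4.5 applies to each division. Using $\mathbb E2^{|Y|}\le e^J$,
$$\mathbb P(\mathcal B_r)\le2^{j_0}e^{J}e^{1-cK_2r}.$$
Put $z=\varepsilon/(2+2\varepsilon)$. For large $K_2$, Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$\mathbb P(\mathcal B_r\mid H)\le\frac{z^r}{4j^2}\quad\text{for all }r\ge1.\tag{3}$$

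**Erasing a cut.** Fix $H$ satisfying (3) and a set $S$, and take $r=1+|\partial_HS|$. Given $H$, its edges have independent uniform arrival times, and each is absent from $H'$ with probability $z$. Let $Q$ be the law of the arrival times and $Y$, conditioned on no edge of $\partial_HS$ lying in $H'$.

Under $Q$, the sets $A=W\cap S$ and $B=W\setminus S$ are unions of components of $H_1$, and they are disconnected in $H'$. They are independent, because they depend on disjoint sets of edges and seeds. By (3),
$$Q\big(\mathrm{fl}_R(A,B)\ge K_2r\big)\le\frac1{4j^2}.\tag{4}$$

Let $q_v=\mathbb P(v\in U_1\mid H)$ and $q'_v=Q(v\in W)$. The law of $H_1$ under $Q$ is obtained from its law given $H$ by deleting $\partial_HS$. This deletion breaks $U_1$ into at most $r+1/\gamma$ pieces. A piece of mass $x$ avoids $Y$ with probability $e^{-Jx}$, and $xe^{-Jx}\le1/J$. Hence
$$\sum_v\pi(v)(q_v-q'_v)_+\le1/j.\tag{5}$$

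**Combining thinnings.** Draw independent copies $(A_1,B_1),\dots,(A_j,B_j)$ from $Q$, and let $X$ be the set of vertices in none of these sets. We have $q(1-q')^j\le(q-q')_++1/j$. So (5) gives $\mathbb E\sum_{v\in X}\pi(v)q_v\le2/j$.

By the independence of the two sides, each of the $j^2$ pairs $(A_i,B_{i'})$ has the law of $(A,B)$. By (4) and Markov's inequality, some outcome has $\mathrm{fl}_R(A_i,B_{i'})<K_2r$ for all pairs and $\sum_{v\in X}\pi(v)q_v\le4/j$.

For this outcome, the max-flow min-cut theorem gives sets $S_{ii'}$ with $A_i\subseteq S_{ii'}\subseteq V\setminus B_{i'}$ and $w_R(\partial S_{ii'})\le K_2r$. Define
$$S'=\bigcup_i\bigcap_{i'}S_{ii'}.$$
This set contains every $A_i$ and avoids every $B_{i'}$, so $S\triangle S'\subseteq X$. Each edge cut by $S'$ is cut by some $S_{ii'}$, so $w_R(\partial S')\le j^2K_2r$.

**Returning to $U_1$.** The set $\{v\in U_1:q_v<j^{-1/2}\}$ does not depend on $S$, and its expected mass is at most $j^{-1/2}$. With probability at least $1-\delta/2$, its mass is at most $2j^{-1/2}/\delta$. In that case, for every $S$,
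$$\pi(X\cap U_1)\le4j^{-1/2}+2j^{-1/2}/\delta\le\delta .$$
Take $K_1=j^2K_2$. ∎

### A.5 Proof of Lemma 4.5

Call $(G,R,A,B)$ a *$\theta$-instance* if it satisfies the hypothesis of the lemma. Write $\mathbb P_1$ for sampling at rate one, and set $\sigma=\varepsilon/5$.

A *state* consists of three disjoint *terminals* $A,B,Z\subseteq V$, where $Z$ may be empty. All other vertices are *free*. Give level $\ell_v=0$ to vertices of $A\cup B$, level $1$ to $Z$, and level $2$ to free vertices. Sample each edge $uv$ at rate
$$\sigma(1+\ell_u+\ell_v)+\mathbf 1[u,v\text{ both free}],$$
and contract each terminal to a point. Let $p(A,B,Z)$ be the probability of the event $D=\{A\not\leftrightarrow B\}$.

Write $p(A,B)=p(A,B,\emptyset)$. These rates are at most those in the lemma, so it suffices to bound $p(A,B)$. Let $p^*(A,B)$ be the maximum of $p(A',B')$ over disjoint sets $A'\supseteq A$ and $B'\supseteq B$.

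Split the sample into a *top layer* $\omega$, of rate $\sigma+\mathbf 1[u,v\text{ both free}]$, and an independent remainder of rate $\sigma(\ell_u+\ell_v)$. The rates give the following rule.

**Restart rule.** Suppose a set $C$, disjoint from $A\cup B$, is found by revealing $\omega$, or a thinning of $\omega$, only on the edges touching $C$. Then the unrevealed edges dominate the sample of any state in which no level has risen and every level in $C$ has dropped.

#### Step 1: Absorbing $Z$

*Let $Z\ne\emptyset$, and let $q$ be the probability that $\omega$ does not join $Z$ to $A\cup B$. Then*
$$p(A,B,Z)\le(1+q)\,p^*(A,B).\tag{6}$$

Let $C$ consist of $Z$ and the free vertices reached from it in $\omega$ through free vertices. Reveal $\omega$ on the edges touching $C$. Since $C$ is connected, $D$ implies $A\cup C\not\leftrightarrow B$ or $A\not\leftrightarrow B\cup C$. By the restart rule, each has conditional probability at most $p^*(A,B)$. If $\omega$ joins $C$ to $A$, then $D$ implies the first. If it joins $C$ to $B$, then $D$ implies the second. This proves (6).

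#### Step 2: Adding a random edge

Fix a state and write $p=\mathbb P(D)$. Let $\mu$ be a measure on oriented edges, of total mass $M$, with $\mu(uv)+\mu(vu)\le w_{uv}$. Draw $e=xy$ independently from $\mu/M$. Let $D_e\subseteq D$ be the event that $A$ and $B$ remain disconnected after $e$ is added.

Let $\omega_s$ keep each edge of $\omega$ with probability $s$. Fix $L\ge1$. Call a vertex *light* if its $\omega_s$-component contains only free vertices and touches edges of total $\mu$-mass at most $L$. Let $\Lambda$ be the event that $x$ and $y$ are both light.

*For every $\zeta\in(0,1)$ there is $K_0=K_0(\sigma,\zeta)$ with the following property. If $M\ge K_0L(1+\log(1/p))$, then for some $s\in[1/(1+\sigma),1]$,*
$$\mathbb P(D_e\cap\Lambda^c)\ge\big(\mathbb P(\Lambda^c)-\zeta\big)\,p.\tag{7}$$

Every edge has rate at least $\sigma$, so the sample contains a Poisson layer of intensity $\sigma\mu$. Let $N$ be its number of edges. The Mecke formula gives $\mathbb P(D_e)=\mathbb E[N\mathbf 1_D]/(\sigma M)$. For large $K_0$,
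$$\mathbb P\big(N<(1-\zeta/4)\sigma M\big)\le e^{-\zeta^2\sigma M/32}\le\zeta p/4.$$
Hence $\mathbb P(D_e)\ge(1-\zeta/2)p$.

Next, let $f(\omega_s)\in[0,M]$ be the $\mu$-mass of the edges with two light ends. Adding an edge merges at most two components, so it lowers $f$ by an amount in $[0,2L]$. Put $m=\lceil4/\zeta\rceil$ and $\lambda=\log(1+\sigma)/m$. By pigeonhole, some $s=e^{-i\lambda}$ with $0\le i<m$ satisfies
$$\mathbb Ef(\omega_{se^{-\lambda}})\le\mathbb Ef(\omega_s)+\zeta M/4.$$
Jensen's inequality and Lemma B.2 give
$$\mathbb E[f(\omega_s)\mid D]\le\frac{2L}\lambda\log\frac{\mathbb Ee^{\lambda f(\omega_s)/2L}}{p}\le\mathbb Ef(\omega_{se^{-\lambda}})+\frac{2L}\lambda\log\frac1p .$$
For large $K_0$, dividing by $M$ yields $\mathbb P(\Lambda\mid D)\le\mathbb P(\Lambda)+\zeta/2$. Subtracting $\mathbb P(D\cap\Lambda)$ from $\mathbb P(D_e)$ proves (7).

To bound the left side of (7) from above, we explore from $e$. Let $C$ be the union of the components of $x$ and $y$ in $\omega_s$ restricted to free vertices; an end lying in a terminal contributes nothing. Reveal $\omega_s$ on the edges touching $C$. This determines $\Lambda$. A terminal is *reached* if it contains $x$ or $y$, or has a revealed edge to $C$. We record three facts.

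- Once $e$ is added, $C$ and the reached terminals form a connected set.
- If no terminal is reached and $\Lambda$ fails, then $C$ touches edges of $\mu$-mass greater than $L$.
- Let $X,Y$ be unions of terminals. Suppose that under $\mathbb P_1$, the vertices $x$ and $y$ reach $X$ and $Y$ through free vertices with probabilities at least $a_1$ and $a_2$. Then both are reached with probability at least $\sigma^2a_1a_2/4$.

For the last fact, $\omega_s$ has rate at least $1$ between free vertices and at least $\sigma/2$ elsewhere. Condition on the free component of one end and use $1-e^{-\sigma u/2}\ge\frac\sigma2(1-e^{-u})$. Then combine the two ends by the Harris inequality.

#### Step 3: From two terminals to three

*Put $d=(\sigma\theta/4)^2$ and $K_0=K_0(\sigma,d/2)$. If a $\theta$-instance has $\mathrm{fl}_R(A,B)\ge K_0L(1+\log(1/p(A,B)))$, then*
$$p(A,B)\le(1-d/2)\,\bar p,\tag{8}$$
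*where $\bar p$ is the maximum of $p^*(A,B)$ and all $p(A,B,Z)$ with $\mathrm{fl}_R(Z,A\cup B)\ge L$.*

Decompose a maximum flow into paths from $A$ to $B$ whose interior vertices are free and lie in $R$. On each path, let $y$ be the first vertex outside $A$ with $\mathbb P_1(y\leftrightarrow B\text{ in }G-A)\ge\theta/2$. Its predecessor $x$ has $\mathbb P_1(x\leftrightarrow A\text{ in }G-B)\ge\theta/2$. Each path contributes its flow value to $\mu(xy)$.

Explore as in Step 2. With probability at least $d$, both terminals are reached, and then both $D_e$ and $\Lambda$ fail. If exactly one is reached, merge $C$ into it. The restart rule bounds the conditional probability of $D_e$ by $p^*(A,B)$. If neither is reached and $\Lambda$ fails, the bound is $p(A,B,C)$, and the paths meeting $C$ give $\mathrm{fl}_R(C,A\cup B)\ge L$.

With $u=\mathbb P(\Lambda^c)\in[d,1]$, inequality (7) now gives $(u-d/2)\,p(A,B)\le(u-d)\,\bar p$. This implies (8).

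#### Step 4: Large flow makes disconnection unlikely

Let $P_2(\theta)$ be the limit, as $M\to\infty$, of the supremum of $p(A,B)$ over all $\theta$-instances with $\mathrm{fl}_R(A,B)\ge M$. Define $P_3(\theta)$ in the same way from $p(A,B,Z)$, requiring also $\mathrm{fl}_R(Z,A\cup B)\ge M$.

*We claim that $P_2(\theta)=0$ for every $\theta\in(0,1]$.*

If $\theta=1$, then $R\subseteq A\cup B$, because a free vertex is isolated with positive probability. The flow uses only direct edges, so $p(A,B)\le e^{-\sigma M}$ and $P_2(1)=0$.

For general $\theta$, put
$$\eta=(d/2)^{1/\sigma^2},\qquad \theta'=\min\{1,\ \theta(1+\eta/2)\}.$$
Since $\eta$ increases with $\theta$, iterating $\theta\mapsto\theta'$ reaches $1$ in finitely many steps. So we may assume $P_2(\theta')=0$.

Write $P_2,P_3$ for the values at $\theta$, and suppose $P_2>0$. Apply (8), with $L=\sqrt M$, along a sequence of instances attaining $P_2$ in the limit. This gives $P_2\le(1-d/2)\max\{P_2,P_3\}$, and hence
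$$P_3>(1+d/2)P_2.\tag{9}$$
Take a sequence of three-terminal states attaining $P_3$ in the limit, with both flows tending to infinity. Write $T=A\cup B$. After passing to a subsequence, one of two cases holds throughout.

**Case 1: $\mathbb P_1(Z\not\leftrightarrow T)\le\eta$.** Given the edges not touching $Z$, the probability of disconnection has the form $e^{-I}$. Multiplying the rates at $Z$ by $\sigma$ replaces it by $e^{-\sigma I}$, and $\mathbb Ee^{-\sigma I}\le(\mathbb Ee^{-I})^\sigma$. Repeating this at $T$ shows that $q\le\eta^{\sigma^2}=d/2$ in (6). This contradicts (9).

**Case 2: $\mathbb P_1(Z\leftrightarrow T)<1-\eta$.** Decompose a maximum flow from $Z$ to $T$, of value $M$, into paths whose interior vertices are free and lie in $R$. On each path, let $y$ be the first vertex outside $Z$ with
$$\mathbb P_1(y\leftrightarrow T\text{ in }G-Z)\ge\theta\eta/2.$$
Let $x$ be its predecessor, and define $\mu$ as before. Let $R'$ be the set of free vertices that precede $y$ on some path.

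A simple path from $v\in R'$ to $T$ either avoids $Z$, or contains disjoint paths from $v$ to $Z$ and from $Z$ to $T$. The BK inequality gives
$$\theta\le\theta\eta/2+(1-\eta)\,\mathbb P_1(v\leftrightarrow Z\text{ in }G-T).$$
Therefore
$$\mathbb P_1(v\leftrightarrow Z\text{ in }G-T)\ge\theta'\qquad\text{for all }v\in R'.\tag{10}$$

Explore as in Step 2, with $L=\sqrt M$. On $\Lambda^c$, the restart rule bounds the conditional probability of $D_e$ as follows.

- If $A$ and $B$ are both reached, it is zero.
- If $Z$ and one of $A,B$ are reached, merge $Z\cup C$ into the latter. The bound is $P_2+o(1)$.
- If exactly one terminal is reached, merge $C$ into it. The bound is $P_3+o(1)$.
- If none is reached, initial segments of the flow paths give $\mathrm{fl}_{R'}(Z,C)\ge L$ in $G-T$. By (10), $(G-T,R',Z,C)$ is a $\theta'$-instance. So the unrevealed edges join $Z$ to $C$ with probability $1-o(1)$. When they do, contracting $Z\cup C$ changes no connections. The bound is $p(A,B,Z\cup C)+o(1)\le P_3+o(1)$.

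Both $Z$ and $T$ are reached with probability at least $d'=\sigma^2\theta^2\eta/8$. For any fixed $\zeta$, and $u=\mathbb P(\Lambda^c)$, inequality (7) gives
$$(u-\zeta)P_3\le uP_3-d'(P_3-P_2)+o(1).$$
Thus $d'(P_3-P_2)\le\zeta$ for every $\zeta>0$, contradicting (9). The claim follows.

#### Step 5: The exponential bound

Given a $\theta$-instance, enlarge $A$ and $B$ so that $p:=p(A,B)=p^*(A,B)$. This decreases neither the flow nor the probability to be bounded.

For any $Z$, the tuple $(G,R,Z,A\cup B)$ is a $\theta$-instance. The top layer of the state $(A,B,Z)$ dominates the sample of that instance with parameter $\sigma/5$. Step 4, applied with $\sigma/5$, gives $L=L(\sigma,\theta)\ge1$ such that $q\le d/2$ whenever $\mathrm{fl}_R(Z,A\cup B)\ge L$. By (6), $\bar p\le(1+d/2)p$.

If (8) held, we would have $p\le(1-d^2/4)p$, which is impossible because $p>0$. So its hypothesis fails:
$$\mathrm{fl}_R(A,B)<K_0L\big(1+\log(1/p)\big).$$
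This is the lemma, with $c=1/(K_0L)$. ∎

### A.6 Proof of Corollary 5.1

Let $0<\pi(S)\le\gamma$, and let $g$ be constant on each cluster. The set $S$ contains at most a quarter of any cluster, so Cauchy–Schwarz gives $|\langle g,\mathbf 1_S\rangle|\le\frac12\|g\|\,\|\mathbf 1_S\|$. Together with (2), this gives
$$\|g+a\mathbf 1_S\|^2\ge\tfrac12\big(\|g\|^2+a^2\pi(S)\big),\qquad \mathcal E(g+a\mathbf 1_S)\le4\rho\|g\|^2+2a^2w(\partial S).$$
These functions form a space of dimension $k+1$. If $\Upsilon>8$, the min–max principle yields $w(\partial S)\ge\lambda_{k+1}\pi(S)/4$. At rate $t=4hn/\lambda_{k+1}$, we therefore have $t\,w(\partial S)\ge h|S|$.

Explore the component of a vertex by running the Poisson clocks of outgoing edges one at a time, each until its first arrival or time $t$. If the component has $i<\gamma n$ vertices, only $i-1$ arrivals occur during a total exposure of at least $hi$. This has probability at most $(he^{1-h})^i$. Summing over $i$, some $h=O(\log(1/\delta))$ gives $\mathbb P(v\in U_t)\ge1-\delta$ for every $v$.

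Since $t\lambda_{k+1}=4hn$, Corollary 4.2 gives expected error at most $2\delta$. Finally, $\lambda_{k+1}/n$ is the $(k+1)$-st Laplacian eigenvalue, and the largest Laplacian eigenvalue is at least $2w(E)/n$. Hence $t\,w(E)\le2h\kappa n$. ∎

## B Useful theorems

**Theorem B.1** (Standard inequalities [15, 16]). *Let $\omega$ have independent $\mathrm{Poisson}(m_e)$ edge counts, and let $f$ be bounded.*

- *Harris: increasing events are nonnegatively correlated.*
- *BK: the probability that two connection events occur on disjoint edge sets is at most the product of their probabilities.*
- *Mecke: $\mathbb E[\omega(e)f(\omega)]=m_e\,\mathbb Ef(\omega+e)$.*
- *Poincaré: $\operatorname{Var}f\le\sum_em_e\,\mathbb E(f(\omega+e)-f(\omega))^2$.*

The last tool is a one-sided concentration bound, proved by a standard interpolation.

**Lemma B.2.** *Let $\omega_s$ have independent $\mathrm{Poisson}(sm_e)$ edge counts. Let $f$ be bounded, with $0\le f(\omega)-f(\omega+e)\le\ell$ for all $\omega$ and $e$. Then for every $\lambda>0$,*
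$$\log\mathbb Ee^{\lambda f(\omega_s)/\ell}\le\frac\lambda\ell\,\mathbb Ef(\omega_{se^{-\lambda}}).$$

*Proof.* Take $\ell=1$. For $u\in[0,s]$, let $\xi$ and $\xi'$ be independent samples at rates $ue^{-\lambda}$ and $s-u$. Put
$$g(\xi)=\mathbb E_{\xi'}e^{\lambda f(\xi+\xi')},\qquad \psi(u)=\mathbb E_\xi\log g(\xi).$$
The ratios $r_e=g(\xi+e)/g(\xi)$ lie in $[e^{-\lambda},1]$, so $\log r_e\ge-(1-r_e)/r_e\ge-e^\lambda(1-r_e)$. Differentiating the two Poisson laws gives
$$\psi'(u)=\sum_em_e\,\mathbb E\big[e^{-\lambda}\log r_e+1-r_e\big]\ge0.$$
The inequality $\psi(0)\le\psi(s)$ is the claim. ∎
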